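\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ER}{\mathbf{ER}}
\newcommand{\djoin}{d_{s\vee w}}
\newcommand{\dcor}{d_{s\wedge w}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

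\title{Discrepancies Have a Price: An Exact Threshold for\\ Mutual Weak-to-Strong Finetuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong (W2S) finetuning, a student removes part of its teacher's error because the two use different features. We ask what happens when the student then teaches the teacher, and they keep exchanging roles, each time on $N$ fresh unlabeled inputs. We answer this exactly in the Gaussian ridgeless model of Dong et al.\ (2025), for feature subspaces $\V_s,\V_w$ neither of which contains the other. Let $\djoin=\dim(\V_s+\V_w)$. Almost surely, the models reach a consensus if $N\ge \djoin$, oscillate without bound if $N=\djoin-1$, and blow up exponentially if $\max\{\dim\V_s,\dim\V_w\}\le N\le \djoin-2$. The sizes of the nonzero canonical angles, which determine the gain from one round, have no influence on this threshold. The reason is that the procedure is an exact Gibbs sampler. We also find which moments converge, the number of unstable directions, and a closed form for the limiting risk. For any number of models of equal dimension, the consensus has an explicit Student law that no adaptive teaching order can change.
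\end{abstract}

\section{Introduction}
A strong model finetuned on the predictions of a weak one can outperform its supervisor \citep{burns}. \citet{dong} explain this weak-to-strong (W2S) generalization by the geometry of two feature subspaces $\V_w,\V_s$ of dimensions $d_w,d_s$. The student copies the part of the teacher's error that it can represent. The remainder acts on it as label noise and averages out over $N$ pseudo-labels. The copied variance is proportional to the \emph{correlation dimension} $\dcor$, the sum of the squared cosines of the canonical angles between the subspaces.

This explanation uses only that the two models differ, so it applies equally well in the opposite direction. The weak model should be able to remove some of the student's error, after which the student could remove more, all without another true label. However, the error that one model filters out returns in part as new estimation error, which the other model must filter in turn. This leads to our questions:
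\begin{center}
\emph{If teacher and student keep teaching each other, do they come to agree?\\
How many pseudo-labels per round does it take, and how good is the consensus?}
\end{center}

One might expect the answer to depend on $\dcor$, or on all the canonical angles, since stability is decided by a product of noncommuting random matrices whose laws depend on those angles. It depends on a single integer, the \emph{joint dimension} $\djoin=\dim(\V_s+\V_w)$. With $N\ge\max\{d_s,d_w\}$ fresh inputs per round, there are three phases:
\[
\underbrace{N\le \djoin-2}_{\text{exponential blow-up}}
\qquad\qquad
\underbrace{N=\djoin-1}_{\text{unbounded oscillation}}
\qquad\qquad
\underbrace{N\ge \djoin}_{\text{consensus}}.
\]
Blow-up occurs even though no noise is added to the pseudo-labels and each model has enough data to determine its fit.
\begin{center}
\emph{The models agree exactly when each batch would suffice to fit their combined features,\\ although neither model ever performs that fit.}
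\end{center}

For intuition, suppose $d_s=d_w=p$ and $\dim(\V_s\cap\V_w)=k$. A unit of squared error at angle $\theta>0$ from the other subspace produces misfit $\sin^2\theta$ in the next round, then $\sin^2\theta\cos^2\theta$, and so on. These add up to one for every $\theta$. Each unit of misfit returns as $(p-k)/(N-p-1)$ units of new error outside the intersection, and this ratio equals one at $N=\djoin+1$. This count locates only the mean-square threshold, for equal dimensions. The general result comes from a time-reversal symmetry of least squares.

We make three contributions.
\begin{itemize}[leftmargin=*]
\item We prove the three phases for all dimensions and angles, and show that the critical moment has order exactly $N-\djoin+1$. Below the threshold, exactly $\lfloor(\djoin-N)/2\rfloor$ directions expand (Section~\ref{sec:threshold}).
\item We compute the risk of the consensus. For any number of models of equal dimension, trained in any adaptive order, we find the threshold and the entire law of the consensus (Section~\ref{sec:errors}).
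\item We show that, for a target that both models can represent, repeated exchange replaces $\dcor$ in the risk by $\dim(\V_s\cap\V_w)$. If the nonzero angles are bounded below, this takes $O(d_w\log d_w)$ pseudo-labels in total (Section~\ref{sec:case}).
\end{itemize}

\subsection{Related works}
\paragraph{Theory of W2S generalization.}
Our model and its first round are those of \citet{dong}. Other analyses relate the gain to the student's misfit \citep{charikar}, derive asymptotic risks for two-stage regression \citep{ildiz,wuchen,zeinalpour}, or choose among supervisors by the error the student inherits \citep{licai}. They concern a single transfer from teacher to student. Variance reduction from two feature sets goes back to co-training \citep{blum} and to multi-view regression with known canonical correlations \citep{kakade}.

\paragraph{Repeated pseudo-labeling.}
With infinitely many inputs, our procedure is the method of alternating projections, as in \citet{breiman}. The closest finite-sample scheme is the alternating distillation of \citet{afonin}. There, two kernel ridge learners each keep a fixed dataset, and their predictors decay to zero. \citet{wuyang} draw fresh inputs in every round, but keep one parameter space, so their ridgeless update is the identity once the batch size reaches the dimension. The linear models of collapse in \citet{dohmatob}, \citet{vu} and \citet{wuzhou} also use a common parameter space. The instability studied here comes from combining different feature spaces with fresh inputs. To our knowledge, neither its threshold nor the law of its consensus has been found before.

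\paragraph{Probabilistic background.}
\citet{griffiths} showed that iterated learning by Bayesian agents who sample from their posteriors is a Gibbs sampler. Our learners have no prior and return least-squares estimates. Reversibility comes from the classical Student law of regression coefficients \citep{kshirsagar}. The resulting symmetry of moments is of Gallavotti--Cohen type \citep{lebowitz}, and heavy tails from random matrix products go back to \citet{kesten}. Student densities are Poisson kernels \citep{baldi,caffarelli}, which suggests our use of the Kelvin transform; see \citet{alili} for this transform in the theory of Markov processes. For two models of equal dimension whose nonzero angles are all right angles, the law in Theorem~\ref{thm:many} reduces to a beta--gamma identity of \citet{chamayou}. \citet{arista} extend that identity to orthogonally invariant matrices. At general angles our matrices have no such invariance.

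\subsection{Notations}
Norms are Euclidean. For a subspace $\V$ and an integer $j\ge1$, let $\T_j(\V)$ be the law of $g/\chi$, where $g$ is standard Gaussian in $\V$ and $\chi^2$ is an independent chi-squared variable with $j$ degrees of freedom. This Student law has density proportional to $(1+\nm{v}^2)^{-(j+\dim\V)/2}$. Its moments of order $0<q<j$ are finite, and for $j>2$ its variance in each direction of $\V$ is $1/(j-2)$. Constants in $\asymp$ may depend on the subspaces, on $N$ and on the order of a moment, but not on the round or the starting point.

\section{Problem setup}
We first describe the features and their dimensions, and then the training procedure.

\subsection{Features and dimensions}
\begin{assumption}[Gaussian features]\label{asm:gauss}
For a random input $x$ there is $\gamma(x)\sim\Ncal(0,I_d)$ such that the weak features, strong features and target are
\[
\phi_w(x)=\Sigma_w^{1/2}\gamma(x),\qquad \phi_s(x)=\Sigma_s^{1/2}\gamma(x),\qquad f_*(x)=\gamma(x)^\top a_*.
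\]
A true label is $f_*(x)$ plus independent $\Ncal(0,\sigma^2)$ noise, with $\sigma>0$.
\end{assumption}
We identify the predictor $\gamma(\cdot)^\top u$ with the vector $u$, so that its excess risk is $\nm{u-a_*}^2$. The two models represent exactly the vectors in $\V_w=\operatorname{Range}(\Sigma_w)$ and $\V_s=\operatorname{Range}(\Sigma_s)$. Write $P_w,P_s$ for the orthogonal projections onto these spaces.

\begin{definition}[Joint dimension]
Let $\V_\cap=\V_s\cap\V_w$ and $k=\dim\V_\cap$. The \textbf{joint dimension} and the \textbf{sample surplus} are
\[
\djoin=\dim(\V_s+\V_w)=d_s+d_w-k,\qquad \nu=N-\djoin+1.
\]
\end{definition}
Let $P_\cap$ project onto $\V_\cap$ and put $Q=I-P_\cap$. The discrepancy subspaces $\U_s=Q\V_s$ and $\U_w=Q\V_w$ have dimensions $m_s=d_s-k$ and $m_w=d_w-k$. With $m=\min\{m_s,m_w\}$, their canonical angles are $0<\theta_1\le\dots\le\theta_m\le\pi/2$. In this notation $\dcor=\tr(P_sP_w)=k+\sum_i\cos^2\theta_i$. The approximation errors $\rho_s,\rho_w,\rho_\cap$ are the squared distances from $a_*$ to $\V_s,\V_w,\V_\cap$.

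\begin{assumption}[Discrepancy and sample sizes]\label{asm:size}
We have $m\ge1$ and $N\ge\max\{d_s,d_w\}$. The number $n$ of true labels exceeds $d_w+1$.
\end{assumption}
If $m=0$, one subspace contains the other and nothing changes after the first round.

\subsection{Mutual finetuning}
The weak teacher $u_0$ is the least-squares fit in $\V_w$ to $n$ labeled samples. Let $\V_t=\V_s$ for odd $t$ and $\V_t=\V_w$ for even $t$, and define $P_t,d_t,\U_t,m_t$ accordingly. Round $t\ge1$ draws $N$ fresh inputs, whose vectors $\gamma(x)$ form the rows of $\Gamma_t\in\R^{N\times d}$. The previous model labels them, and the other model is finetuned by ridgeless regression:
\begin{equation}\label{eq:round}
u_t=\argmin_{u\in\V_t}\ \nm{\Gamma_t u-\Gamma_t u_{t-1}}^2 .
\end{equation}
The minimizer is almost surely unique, and $u_1$ is the usual W2S model. We call $h_t=Qu_t$ the \emph{discrepancy component}. It vanishes exactly when both models can represent $u_t$. Generalization is measured on new inputs, by $\ER(u_t)=\E\nm{u_t-a_*}^2$.

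\section{Main results}\label{sec:main}
Assumptions~\ref{asm:gauss} and~\ref{asm:size} are in force for all statements about two models. We settle stability first, then describe the consensus, and finally compare it with one round of W2S.

\subsection{Stability threshold}\label{sec:threshold}
Almost surely $u_0\notin\V_\cap$, so the next theorem applies to almost every teacher.

\begin{theorem}[Three phases (\ref{pf:phases})]\label{thm:phases}
Fix $u_0\in\V_w\setminus\V_\cap$. The following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item If $N\ge\djoin$, then $u_t$ converges exponentially fast to some $u_\infty\in\V_\cap$.
\item If $N=\djoin-1$, then $\liminf_t\nm{h_t}=0$ and $\limsup_t\nm{h_t}=\infty$.
\item If $N\le\djoin-2$, then $\nm{h_t}\to\infty$ exponentially fast.
\end{enumerate}
For $q>0$, the moment $\E\nm{h_t}^q$ decays exponentially if $q<\nu$, stays between two positive constants if $q=\nu$, and grows exponentially or becomes infinite if $q>\nu$. In case (a) with $k\ge1$, $\E\nm{u_\infty}^q$ is finite if and only if $q<\nu$.
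\end{theorem}

\begin{remark}[The price of discrepancy]
At fixed $d_s,d_w$, each shared direction that is lost raises the threshold by one sample. A direction tilted slightly out of the intersection costs as much as an orthogonal one. The sizes of the angles affect how quickly a phase becomes visible, but they never change the phase.
\end{remark}

The underlying symmetry is easiest to see if we allow noise in the pseudo-labels. Only the next proposition does so.

\begin{proposition}[Gibbs representation (\ref{pf:gibbs})]\label{pro:gibbs}
Add independent $\Ncal(0,\tau^2)$ noise to each pseudo-label, where $\tau\ge0$, and let $h_0\ne0$. Then $(h_t)$ samples alternately from the two conditional laws of the possibly improper density
\begin{equation}\label{eq:gibbs}
\big(\tau^2+\nm{h-h'}^2\big)^{-(N-k+1)/2},\qquad (h,h')\in\U_w\times\U_s .
\end{equation}
For $\tau>0$, the chain $(h_{2t})$ has a stationary distribution if and only if $N\ge\djoin$. In that case $(h_{t+1}-h_t)/\tau$ converges in total variation to $\T_\nu(\U_s+\U_w)$.
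\end{proposition}
The map $(h,h')\mapsto h-h'$ is a linear bijection onto $\U_s+\U_w$. The angles enter the integral of \eqref{eq:gibbs} only through its constant Jacobian, so they cannot affect integrability.

\begin{remark}[Fresh data cause the instability]\label{rmk:reuse}
If one batch $\Gamma$ is reused in all rounds, then $\Gamma u_t$ evolves by alternating orthogonal projections onto $\Gamma\V_s$ and $\Gamma\V_w$. By von Neumann's theorem it converges to the projection of $\Gamma u_0$ onto their intersection. Both models therefore converge for every admissible $N$. If $N\ge\djoin$, their common limit is the least-squares fit to $u_0$ in $\V_\cap$. If $N<\djoin$, the intersection has $\djoin-N$ extra dimensions, in which the models can agree on the batch while disagreeing elsewhere.
\end{remark}

With a reused batch, these $\djoin-N$ directions are neutral. With fresh batches, the same number of growth rates pair up with opposite signs. Let $\U$ be whichever of $\U_s,\U_w$ has dimension $m$ (either one in a tie). Successive round trips from $\U$ to itself act by i.i.d.\ invertible linear maps $M_1,M_2,\dots$. Their Lyapunov exponent $\lambda_i$ is the exponential growth rate of the $i$-th largest singular value of $M_t\cdots M_1$.

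\begin{theorem}[Unstable directions (\ref{pf:lyap})]\label{thm:lyap}
Suppose $r=\djoin-N\ge1$. Then $r\le m$, the exponents $\lambda_1>\dots>\lambda_m$ are distinct, and
\[
\lambda_i=-\lambda_{r+1-i}\qquad\text{for }1\le i\le r.
\]
In particular, exactly $\lfloor r/2\rfloor$ exponents are positive, whatever the angles.
\end{theorem}

\subsection{Generalization errors}\label{sec:errors}
Let $v_0=(\sigma^2+\rho_w)/(n-d_w-1)$, the teacher's variance per direction. Define the positive semidefinite matrix $B=(P_w-P_wP_sP_w)(I+P_wP_sP_w)^{-1}$.

\begin{theorem}[Risk of the consensus (\ref{pf:risk})]\label{thm:risk}
If $N\ge\djoin+2$, then $\ER(u_t)\to\ER(u_\infty)$, and
\[
\ER(u_\infty)=\rho_\cap+kv_0+\frac{k}{N-\djoin-1}
\left(\rho_\cap-\rho_w+m_wv_0-(d_w-d_s)\,\frac{a_*^\top Ba_*+v_0\tr B}{N-d_w-1+\tr B}\right).
\]
If $N=\djoin+1$ and $k\ge1$, then $\ER(u_t)$ grows linearly in $t$. If $N\le\djoin$, it grows exponentially or becomes infinite.
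\end{theorem}
The terms $\rho_\cap+kv_0$ are the risk of the teacher's exact projection onto $\V_\cap$. The last term is the accumulated cost of finite batches. For $d_s=d_w$ it no longer involves $B$. This reflects a much stronger invariance, which holds for any number of models.

Consider feature subspaces $\V^{(1)},\dots,\V^{(K)}$ of a common dimension $p\le N$. Now let $\V_\cap$ be the intersection of all of them, of dimension $k<p$, and define $Q$ and $h_t$ accordingly. A \emph{teaching order} sets $\V_t=\V^{(j_t)}$ in \eqref{eq:round}. The index $j_t$ may depend on the entire past and on the target, but is chosen before $\Gamma_t$ is drawn. We require only that almost surely every index is chosen infinitely often.

\begin{theorem}[Many models in any order (\ref{pf:many})]\label{thm:many}
Fix $u_0\notin\V_\cap$ and any teaching order. Statements (a)--(c) of Theorem~\ref{thm:phases} hold with $2p-k$ in place of $\djoin$, without the exponential rates. If $N\ge2p-k$, then
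\[
\frac{u_\infty-P_\cap u_0}{\nm{Qu_0}}\ \sim\ \T_{N-2p+k+1}(\V_\cap).
\]
\end{theorem}

\begin{remark}[An exact exchange rate]
By Lemma~\ref{lem:one}, $u_\infty$ has the law of a single least-squares fit to $u_0$ in $\V_\cap$ from $N-2(p-k)$ pseudo-labels. Compared with a learner who is told the shared features and receives one batch, the whole infinite exchange loses exactly $2(p-k)$ samples. Given $\V_\cap$, the number of models is irrelevant, even if together they span far more than $N$ dimensions. A scheduler who knows the target cannot improve the consensus, and an adversarial one cannot harm it.
\end{remark}

\subsection{W2S performance: a case study}\label{sec:case}
Suppose that $\rho_s=\rho_w=0$, so that variance is the only source of error. The teacher has risk $v_0d_w$. For $N>d_s+1$, one round gives
\begin{equation}\label{eq:oneround}
\ER(u_1)=v_0\Big(\dcor+\frac{d_s}{N-d_s-1}\,(d_w-\dcor)\Big).
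\end{equation}
This is the out-of-sample version of Theorem~1 of \citet{dong}, who evaluate on the pseudo-labeled inputs and obtain the factor $d_s/N$.

\begin{corollary}[Finitely many rounds (\ref{pf:case})]\label{cor:case}
Let $\rho_s=\rho_w=0$, $1\le k<d_s\le d_w$ and $N\ge\djoin+2$. Then
\[
\ER(u_t)\le v_0\left(k\,\frac{N-d_s-1}{N-\djoin-1}
+\frac{d_w}{\sin^2\theta_1}\Big(1-\frac{N-\djoin-1}{N}\sin^2\theta_1\Big)^{t}\right).
\]
In particular, $\ER(u_t)\le3kv_0$ when $N=2\djoin+2$ and $t\ge\frac{2}{\sin^2\theta_1}\log\frac{d_w}{k\sin^2\theta_1}$.
\end{corollary}

\paragraph{Case I: above the threshold.}
If $\theta_1$ is bounded below, $O(d_w\log d_w)$ pseudo-labels bring the risk to $3kv_0$. By \eqref{eq:oneround}, one round cannot reach this risk at any sample size when $\dcor\ge3k$. When $\dcor<3k$, it needs at least $d_s(d_w-3k)/(2k)$ pseudo-labels, which is quadratic in the dimensions for fixed $k$.

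\paragraph{Case II: below the threshold.}
By \eqref{eq:oneround}, the first student beats its teacher exactly when $N>2d_s+1$. Hence, throughout the range $\max\{d_w,2d_s+2\}\le N\le\djoin-2$, W2S generalization occurs in the first round and the exchange still blows up almost surely.

\section{Worked examples}
We report no experiments. The following two cases can be checked by hand, independently of the general proofs.

\paragraph{Orthogonal discrepancies.}
If every $\theta_i$ equals $\pi/2$, the ratios $\nm{h_t}^2/\nm{h_{t-1}}^2$ are independent and distributed as $\chi^2_{m_t}/\chi^2_{\nu+m_{t-1}}$. The mean logarithm of their product over a round trip is
\[
\big(\E\log\chi^2_{m_s}-\E\log\chi^2_{m_s+\nu}\big)+\big(\E\log\chi^2_{m_w}-\E\log\chi^2_{m_w+\nu}\big),
\]
which has the sign of $-\nu$. The synthetic features of \citet{dong} have this geometry, with $d_s=100$ and $d_w=200$. Take $k=10$, $N=280$ and a target in $\V_\cap$, so that $\djoin=290$. The first round lowers the risk from $200v_0$ to about $116v_0$, but each round trip multiplies $\E\nm{h_t}^2$ by $\frac{90\cdot190}{179\cdot79}\approx1.21$. For $k=90$ we have $\djoin=210$, and the same batch size is stable.

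\paragraph{Two lines at any angle.}
For $d_s=d_w=1$ we have $\nu=N-1$, and each round multiplies $\nm{h_t}$ by $|\cos\theta+\xi\sin\theta|$ with $\xi\sim\T_N(\R)$. At $N=1$, $\xi$ is Cauchy and the mean logarithm is $\log|\cos\theta+i\sin\theta|=0$. At $N=3$, the mean square is $\cos^2\theta+\sin^2\theta=1$. Both critical values are independent of $\theta$.

\section{Limitations and future directions}
The correlation dimension measures what one round of W2S inherits, while the joint dimension decides whether the exchange can be continued. The exact statements use Gaussian features, a constant batch size and no regularization. We have not proved that the threshold persists asymptotically for other feature distributions. For two models of unequal dimensions we know the risk and the critical moment of the consensus, but not its law. For three or more models of unequal dimensions, the threshold is open.

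The consensus retains only features that are shared exactly, and it is zero if $k=0$. When features are shared only approximately, the exchange should be stopped early. Choosing that time from data, and finding how much regularization restores stability below the threshold, are natural next questions.

\appendix
\section{Proofs in Section~\ref{sec:main}}
We use two standard facts about adapted sequences.
\begin{itemize}
\item[(F1)] If $Y_t\in[0,1]$, then almost surely $\sum_tY_t$ and $\sum_t\E[Y_t\mid\F_{t-1}]$ are both finite or both infinite (L\'evy's conditional Borel--Cantelli lemma).
\item[(F2)] Almost surely, a nonnegative martingale has a finite limit and square-summable increments (Doob's convergence theorem and \citealp{austin}).
\end{itemize}
The first two lemmas are classical. We prove them in the form that we need.

\begin{lemma}[One regression]\label{lem:one}
Let $\V$ have dimension $p\le N$ and orthogonal projection $P$. Fix $X\in\R^{d\times r}$ and $\tau\ge0$ with $\Delta=\tau^2I_r+X^\top(I-P)X\succ0$. Let $\Gamma\in\R^{N\times d}$ and $\Xi\in\R^{N\times r}$ be independent standard Gaussian matrices. The minimizer $Y\in\V^r$ of $\nm{\Gamma Y-\Gamma X-\tau\Xi}_F$ has density
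\[
c_{N,p,r}\,(\det\Delta)^{(N+r-p)/2}\,\det\big(\tau^2I_r+(Y-X)^\top(Y-X)\big)^{-(N+r)/2}.
\]
For $r=1$, this says that $(Y-PX)/\sqrt\Delta\sim\T_{N-p+1}(\V)$.
\end{lemma}
\begin{proof}
Let $V$ be an orthonormal basis of $\V$ and $H=\Gamma V$. Then $Y=PX+VE$, where $E=H^\dagger R$ and $R=\Gamma(I-P)X+\tau\Xi$. The matrix $R$ is independent of $H$ and has i.i.d.\ $\Ncal(0,\Delta)$ rows. Given $S=H^\top H$, the density of $E$ is a constant times
\[
(\det S)^{r/2}(\det\Delta)^{-p/2}\exp\big(-\tfrac12\tr(SE\Delta^{-1}E^\top)\big).
\]
Integrating against the Wishart density, which is proportional to $(\det S)^{(N-p-1)/2}e^{-\tr S/2}$, gives a constant times $(\det\Delta)^{-p/2}\det(I_p+E\Delta^{-1}E^\top)^{-(N+r)/2}$. Finally, $\det(I_p+E\Delta^{-1}E^\top)=\det(\Delta+E^\top E)/\det\Delta$ and $\Delta+E^\top E=\tau^2I_r+(Y-X)^\top(Y-X)$.
\end{proof}

\begin{lemma}[Removing shared features]\label{lem:quot}
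If $\V\supseteq\V_\cap$, then $QY$ depends on $X$ only through $QX$. It is distributed as the regression of $QX$ onto $Q\V$ with $N-k$ samples and the same $\tau$.
\end{lemma}
\begin{proof}
Let $O\in\R^{N\times(N-k)}$ be an orthonormal basis of $(\Gamma\V_\cap)^\perp$, chosen as a function of $\Gamma P_\cap$. Minimizing over $P_\cap Y$ leaves the objective $\nm{O^\top\Gamma Q(Y-X)-\tau O^\top\Xi}_F$. Since $O$ is independent of $(\Gamma Q,\Xi)$, the pair $(O^\top\Gamma Q,O^\top\Xi)$ is a standard Gaussian design on $\V_\cap^\perp$ with $N-k$ rows, together with independent standard noise.
\end{proof}

For noiseless pseudo-labels, put $\delta_t=\dist(u_{t-1},\V_t)=\dist(h_{t-1},\U_t)$. With two models,
\begin{equation}\label{eq:delta}
\sin\theta_1\,\nm{h_{t-1}}\le\delta_t\le\nm{h_{t-1}}.
\end{equation}
By Lemma~\ref{lem:one}, we may realize the law of the two-model chain as
\begin{equation}\label{eq:rep}
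u_t=P_tu_{t-1}+s_tg_t,\qquad s_t=\delta_t/\chi_t .
\end{equation}
Here $g_t$ is standard Gaussian in $\V_t$, $\chi_t^2$ has $N-d_t+1=\nu+m_{t-1}$ degrees of freedom, and all the $g_t$ and $\chi_t$ are independent. The same lemma with $\tau=\sigma$ shows that the teacher $u_0$ has mean $P_wa_*$ and covariance $v_0P_w$.

\subsection{Proof of Proposition~\ref{pro:gibbs}}\label{pf:gibbs}
By Lemmas~\ref{lem:one} and~\ref{lem:quot}, the transition density in either direction is \eqref{eq:gibbs} times a function of the starting point. This is the first claim. It follows that the first marginal $\mu$ of \eqref{eq:gibbs} is an invariant measure for $(h_{2t})$.

Let $\tau>0$. Since $N-k+1=\nu+\dim(\U_s+\U_w)$, the substitution $(h,h')\mapsto h-h'$ shows that $\mu$ is finite exactly when $\nu>0$. In that case $(h-h')/\tau\sim\T_\nu(\U_s+\U_w)$ under the normalized density. A chain with an everywhere positive transition density and a stationary distribution converges to it in total variation from every starting point \citep{tierney}. This proves the convergence claim for both parities of $t$, because $\T_\nu$ is symmetric.

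Suppose that $\nu\le0$ and that a stationary distribution $\pi$ exists. Take a ball $A$ with $\pi(A)>0$. The same convergence theorem, the invariance of $\mu$ and Fatou's lemma give $\mu(A)\ge\mu(\U_w)\pi(A)=\infty$. This is impossible, since $\mu$ has a bounded density. \qed

\subsection{Proof of Theorem~\ref{thm:phases}}\label{pf:phases}
From now on $\tau=0$. The Gibbs density is then never integrable, but it is homogeneous, and we can factor out the scale. An \emph{$r$-frame} of a subspace is a matrix of $r$ linearly independent columns in it. Write $\vol X=\det(X^\top X)^{1/2}$. Each round acts linearly on discrepancy components, and hence acts on frames.

\begin{lemma}[Time reversal]\label{lem:rev}
Let $1\le r\le m$ and $\U\in\{\U_s,\U_w\}$. There is an absolutely continuous probability law $\pi$ on the $r$-frames of $\U$ with the following property. Let $X\sim\pi$, and let $X'$ be its image after $t$ independent round trips. Then
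\[
\E F(X,X')=\E\Big[\Big(\frac{\vol X'}{\vol X}\Big)^{\nu+r-1}F(X',X)\Big]
\]
for every measurable $F\ge0$ such that $F(XA,X'A)=F(X,X')$ for all $A\in GL_r(\R)$.
\end{lemma}
\begin{proof}
Put $W(X,Y)=\vol(X-Y)^{-(N-k+r)}$. Since $\U_s\cap\U_w=\{0\}$, Lemmas~\ref{lem:one} and~\ref{lem:quot} apply to every frame and give the transition density $W(X,Y)/Z(X)$. Here
\[
Z(X)=c\,\vol\big((I-P')X\big)^{-(N-k+r-m')},
\]
where $P'$ and $m'$ are the projection onto, and the dimension of, the other discrepancy subspace. The image is almost surely a frame because $r\le m$.

Start the chain from the $\sigma$-finite measure $Z(X_0)\,dX_0$. A path of $2t$ rounds has density
\[
\prod_{j=1}^{2t}W(X_{j-1},X_j)\Big/\prod_{j=1}^{2t-1}Z(X_j),
\]
which is unchanged by reversing the path. Thus the joint measure $\mu$ of its endpoints $(X,X')$ is symmetric.

Under $X\mapsto XA$, the measure $Z(X)\,dX$ scales by $|\det A|$ to the power $m_s+m_w-(N-k+r)=-(\nu+r-1)$. The dynamics commute with this map by linearity. Hence $\tilde\mu=(\vol X)^{\nu+r-1}\mu$ is invariant under $(X,X')\mapsto(XA,X'A)$.

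Take $\eta(X)=\eta_0(X^\top X)$, where $\eta_0\ge0$ is nonzero, continuous and compactly supported in the positive definite matrices. Haar measure $dA$ on $GL_r(\R)$ is invariant under translations and inversion. So $\int\eta(XA)\,dA$ is a finite positive constant, which we normalize to one. By Tonelli's theorem and invariance,
\[
\int F\eta(X)\,d\tilde\mu=\iint F\eta(X)\eta(X'A)\,d\tilde\mu\,dA
=\iint F\eta(XA^{-1})\eta(X')\,d\tilde\mu\,dA=\int F\eta(X')\,d\tilde\mu .
\]
By symmetry of $\mu$, the last integral equals $\int F(X',X)\,(\vol X'/\vol X)^{\nu+r-1}\eta(X)\,d\tilde\mu$. Let $\pi$ be the normalization of the finite measure $\eta(X)(\vol X)^{\nu+r-1}Z(X)\,dX$.
\end{proof}

\paragraph{Growth rates of moments.}
From a unit vector $\omega\in\U_{t-1}$, the next discrepancy component has density
\begin{equation}\label{eq:kernel}
\kappa_t(\omega,y)=c\,\dist(\omega,\U_t)^{N-d_t+1}\nm{y-\omega}^{-(N-k+1)}\asymp(1+\nm{y})^{-(\nu+m_s+m_w)}.
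\end{equation}
The comparison holds uniformly in $\omega$ and $y$, since $\nm{y-\omega}\ge\sin\theta_1\max\{1,\nm y\}$. Let $\mathcal I=(-m,\nu+m)$. This interval is symmetric about $\nu/2$. It contains $0$ and $\nu$, because $\nu+m=N-\max\{d_s,d_w\}+1\ge1$.

For $q\in\mathcal I$, the kernel $\int_0^\infty\varrho^{q+m_t-1}\kappa_t(\omega,\varrho\omega')\,d\varrho$ is finite, positive and continuous on the product of the unit spheres, by \eqref{eq:kernel} and dominated convergence. The operator
\[
(\mathcal L_q\psi)(\omega)=\E\big[\nm{h_2}^q\,\psi(h_2/\nm{h_2})\mid h_0=\omega\big]
\]
is a composition of two such kernels. By Jentzsch's theorem, an integral operator with a continuous positive kernel on a compact space has a continuous positive eigenfunction with a positive eigenvalue. Call these $\psi_q$ and $e^{2\Lambda(q)}$. Since $\psi_q\asymp1$, homogeneity gives
\begin{equation}\label{eq:mom}
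\E[\nm{h_t}^q\mid h_0]\asymp e^{t\Lambda(q)}\nm{h_0}^q,\qquad q\in\mathcal I,
\end{equation}
first for even $t$ and then, by one more use of \eqref{eq:kernel}, for odd $t$. For $q\ge\nu+m$, \eqref{eq:kernel} shows that the moment is infinite for all $t\ge2$.

\paragraph{The sign of $\Lambda$.}
Clearly $\Lambda(0)=0$, and $\Lambda$ is convex by H\"older's inequality. To see that it is strictly convex, take $q_1\ne q_2$ with midpoint $q$, and let $\psi=\sqrt{\psi_{q_1}\psi_{q_2}}$. Cauchy--Schwarz gives $\mathcal L_q\psi<e^{\Lambda(q_1)+\Lambda(q_2)}\psi$ at every point. Equality is impossible because $\nm{h_2}$ has unbounded support while $\psi_{q_1}/\psi_{q_2}\asymp1$. By compactness the inequality holds with a uniform extra factor smaller than one. Iterating yields $2\Lambda(q)<\Lambda(q_1)+\Lambda(q_2)$.

Lemma~\ref{lem:rev} with $r=1$ and $F=(\nm{X'}/\nm X)^q$, combined with \eqref{eq:mom}, gives
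\[
\Lambda(q)=\Lambda(\nu-q).
\]
Hence $\Lambda$ vanishes at $0$ and $\nu$, is negative strictly between them, and is positive elsewhere on $\mathcal I$. For $\nu=0$ this follows because $\Lambda$ is even and strictly convex. This proves the claims about $\E\nm{h_t}^q$.

\paragraph{Cases (a) and (c).}
If $\nu\ne0$, then $\Lambda(\nu/2)<0$. By Markov's inequality and Borel--Cantelli, $\nm{h_t}^{\nu/2}\to0$ exponentially fast almost surely. For $\nu<0$ this is (c). For $0<q<\nu$, \eqref{eq:rep} gives $\E\nm{u_t-u_{t-1}}^q\le C\,\E\nm{h_{t-1}}^q$, which decays exponentially. So $u_t$ converges exponentially fast almost surely, and its limit lies in $\V_\cap$ and has a finite $q$-th moment. This proves (a).

Now let $\nu>0$ and $k\ge1$. The sequence $(s_t)$ depends only on $(Qg_t,\chi_t)_t$, which is independent of $(P_\cap g_t)_t$. Given $(s_t)$, the vector $u_\infty-P_\cap u_0$ is therefore centered Gaussian with covariance $(\sum_ts_t^2)P_\cap$. A finite $\nu$-th moment would imply $\E\sup_ts_t^\nu<\infty$. As $s_t\to0$ almost surely, dominated convergence would give $\E s_t^\nu\to0$. But $\E s_t^\nu\asymp\nm{h_0}^\nu$ by \eqref{eq:delta} and \eqref{eq:mom}. Thus $\E\nm{u_\infty}^\nu=\infty$.

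\paragraph{Case (b).}
Let $\nu=0$. If $h_0\sim\pi$, Lemma~\ref{lem:rev} shows that $\log(\nm{h_{2t}}/\nm{h_0})$ has a symmetric law. So the event $\mathcal A=\{\limsup_t\nm{h_{2t}}>0\}$ has probability at least $1/2$ under this starting law. The function $\varphi(h)=\Pr[\mathcal A\mid h_0=h]$ is scale invariant, and by \eqref{eq:kernel} its values at any two unit vectors are within a constant factor. Hence $\inf_{h\ne0}\varphi(h)>0$. From any starting point, L\'evy's zero--one law gives $\varphi(h_{2t})\to\mathbf 1_{\mathcal A}$, so $\mathcal A$ holds almost surely. In the same way, $\liminf_t\nm{h_{2t}}<\infty$ almost surely.

For each $L>1$, \eqref{eq:kernel} bounds below the conditional probability that a round multiplies the norm by more than $L$, and also the probability that it multiplies the norm by less than $1/L$. By (F1), the upper limit is infinite and the lower limit is zero. \qed

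\subsection{Proof of Theorem~\ref{thm:lyap}}\label{pf:lyap}
The bound $r\le m$ restates $N\ge\max\{d_s,d_w\}$. Apply Lemmas~\ref{lem:one} and~\ref{lem:quot} to a basis of each discrepancy subspace. Both independent factors of $M_1$ have everywhere positive densities, so $M_1$ is almost surely invertible and its law has full support in $GL_m(\R)$. The entries of $M_1^{\pm1}$ are rational functions of Gaussian variables. The logarithm of the absolute value of a nonzero polynomial is Gaussian integrable, so $\E\log^+\nm{M_1^{\pm1}}<\infty$.

Under this moment condition, the exponents are distinct whenever the semigroup generated by the support acts strongly irreducibly and proximally on every exterior power \citep{guivarch}. The full group $GL_m(\R)$ does so.

Take $X\sim\pi$ from Lemma~\ref{lem:rev} and $X'=M_t\cdots M_1X$. Let $\varsigma_1\ge\dots\ge\varsigma_r$ be the singular values of the linear map from $\operatorname{Range}(X)$ to $\operatorname{Range}(X')$ that sends $X$ to $X'$. They are unchanged by $(X,X')\mapsto(XA,X'A)$, and exchanging the two frames inverts the map. Since $\nu+r-1=0$, the lemma shows that $\log\varsigma_i$ and $-\log\varsigma_{r+1-i}$ have the same law for every $t$.

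The frame $X$ has a density and is independent of the matrices. Its range is therefore almost surely complementary to the $(m-r)$-dimensional subspace of vectors with growth rate below $\lambda_r$. Oseledets' theorem then gives $t^{-1}\log\varsigma_i\to\lambda_i$ for $i\le r$. Hence $\lambda_i=-\lambda_{r+1-i}$. As the exponents strictly decrease, $\lambda_i>0$ exactly when $i<(r+1)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{pf:risk}
If $N\le\djoin$, the claim follows from $\ER(u_t)\ge\frac12\E\nm{h_t}^2-\nm{a_*}^2$ and the moment estimates of Section~\ref{pf:phases} with $q=2>\nu$. Assume now that $\nu\ge2$, and put $v_t=\E\delta_t^2/(N-d_t-1)$ for $t\ge1$. By \eqref{eq:rep}, $P_\cap u_t$ is a martingale with mean $P_\cap a_*$, so
\begin{equation}\label{eq:er}
\ER(u_t)=\E\nm{h_t-Qa_*}^2+k\sum_{j=0}^tv_j .
\end{equation}
If $\nu=2$, the first term is bounded and the $v_j$ stay between positive constants, by \eqref{eq:delta} and \eqref{eq:mom}. This gives linear growth. If $\nu>2$, then $\E\nm{h_t}^2$ and $v_t$ decay exponentially, $u_t\to u_\infty$ in $L^2$, and the first term tends to $\rho_\cap$. It remains to compute $\sum_{t\ge1}v_t$. We use two telescoping identities.

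\paragraph{The ordinary sum.}
We have $\E\nm{h_{t-1}}^2-\E\nm{h_t}^2=\E\delta_t^2-m_tv_t=(\nu-2+m_{t-1}-m_t)v_t$. Summing gives
\begin{equation}\label{eq:sum1}
\E\nm{h_0}^2=(\nu-2)\sum_{t\ge1}v_t+(d_w-d_s)\sum_{t\ge1}(-1)^{t-1}v_t .
\end{equation}

\paragraph{The alternating sum.}
Let $C_t:\U_{t-1}\to\U_t$ be the restriction of $P_t$, and let $G_t$ be the restriction of $P_tP_{t+1}P_t$ to $\U_t$. Then $C_t^\top C_t=G_{t-1}$, $C_tC_t^\top=G_t$ and $\delta_t^2=h_{t-1}^\top(I-G_{t-1})h_{t-1}$. Put $B_t=(I-G_t)(I+G_t)^{-1}$ on $\U_t$, so that $B$ is $B_0$ extended by zero. We have
\[
B_{t-1}+C_t^\top B_tC_t=(I+G_{t-1})B_{t-1}=I-G_{t-1}.
\]
Consequently $\beta_t=\E[h_t^\top B_th_t]$ satisfies $\beta_{t-1}+\beta_t=(N-d_t-1+\tr B_t)v_t$. The coefficient does not depend on $t$, because
\[
\tr B_t-d_t=-k-2\sum_{i=1}^m\frac{\cos^2\theta_i}{1+\cos^2\theta_i}.
\]
Summing with alternating signs gives $\beta_0=(N-d_w-1+\tr B)\sum_{t\ge1}(-1)^{t-1}v_t$.

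Substitute this into \eqref{eq:sum1}, together with $\beta_0=a_*^\top Ba_*+v_0\tr B$ and $\E\nm{h_0}^2=\rho_\cap-\rho_w+m_wv_0$. Solving for $\sum_{t\ge1}v_t$ and using \eqref{eq:er} proves the formula. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{pf:many}
An adaptive order need not be reversible. We use a symmetry of each single round instead. Let $\iota(u)=u/\nm u^2$.

\begin{lemma}[Inversion]\label{lem:inv}
Let $\widehat P$ be the random map given by noiseless regression onto a subspace $\V$ of dimension $p\ge1$, with $N\ge p$ samples. For $u\ne0$ and measurable $F\ge0$,
\[
\E F\big(\widehat P\iota(u)\big)=\E\Big[\big(\nm{\widehat Pu}/\nm u\big)^{N+1-2p}F\big(\iota(\widehat Pu)\big)\Big].
\]
\end{lemma}
\begin{proof}
The case $u\in\V$ is trivial. Otherwise, Lemma~\ref{lem:one} gives $\widehat Pu$ the density $\kappa(u,v)=c\,\dist(u,\V)^{N-p+1}\nm{u-v}^{-(N+1)}$ on $\V$. We have $\dist(\iota u,\V)=\dist(u,\V)/\nm u^2$ and $\nm{\iota u-\iota v}=\nm{u-v}/(\nm u\nm v)$. The Jacobian of $\iota$ on $\V$ has absolute value $\nm v^{-2p}$. Thus
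\[
\kappa(\iota u,\iota v)\,\nm v^{-2p}=(\nm v/\nm u)^{N+1-2p}\,\kappa(u,v),
\]
and the claim is a change of variables.
\end{proof}

In this proof, let $\nu=N-2p+k+1$ and $\U^{(j)}=Q\V^{(j)}$. Let $\F_{t-1}$ contain everything known before $\Gamma_t$ is drawn, including $j_t$. Write $h_t=P_th_{t-1}+\epsilon_t$. Given $\F_{t-1}$, the vector $\epsilon_t$ is $\delta_t$ times a variable with law $\T_{N-p+1}(\U^{(j_t)})$. Almost surely $h_t\ne0$ for all $t$.

By Lemma~\ref{lem:quot}, we may apply Lemma~\ref{lem:inv} to $h_t$ with $(N-k,p-k)$ in place of $(N,p)$. The exponent is then $\nu$. Taking $F=1$ shows that
\begin{equation}\label{eq:mart}
\E\big[\nm{h_t}^\nu\mid\F_{t-1}\big]=\nm{h_{t-1}}^\nu .
\end{equation}
If $\nu=0$, applying the lemma to a unit vector shows that $S_t=\log\nm{h_t}$ has conditionally symmetric increments.

\paragraph{Step 1: reduction to one event.}
Let $\mathcal E$ be the event that $\nm{h_t}$ has a limit $\ell\in(0,\infty)$ and $\sum_t(\nm{h_t}^2-\nm{h_{t-1}}^2)^2<\infty$. If $\nu\ne0$, then \eqref{eq:mart} and (F2) imply that $\nm{h_t}^\nu\to0$ almost surely outside $\mathcal E$.

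Let $\nu=0$ and fix an integer $a$. Call round $t$ \emph{long} if $|S_t-S_{t-1}|>a-S_{t-1}$. By symmetry, $\Pr[S_t>a\mid\F_{t-1}]\ge\frac12\Pr[t\text{ is long}\mid\F_{t-1}]$. By (F1), only finitely many rounds are long on $\{\sup_tS_t\le a\}$. Now fix $t_0$ and condition on $\F_{t_0}$, with $S_{t_0}\le a$. The process $(a-S_t)_{t\ge t_0}$, frozen just before the first long round after $t_0$, is a nonnegative martingale, since its increments are symmetric truncations. Applying (F2) for all $a$ and $t_0$ shows that $\{\sup_tS_t<\infty\}\subseteq\mathcal E$ up to a null set. The same argument applies to $-S_t$.

So the three claimed behaviors of $\nm{h_t}$ hold almost surely outside $\mathcal E$. Steps 2 and 3 show that $\mathcal E$ is null.

\paragraph{Step 2: on $\mathcal E$, $\delta_t\to0$ and $\sum_t\epsilon_t$ converges.}
Fix $\varepsilon,L>0$. When $\delta_t\ge\varepsilon$, symmetry of $\epsilon_t$ gives
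\[
\Pr[\nm{h_t}>L\mid\F_{t-1}]\ge\tfrac12\Pr[\nm{\epsilon_t}>L\mid\F_{t-1}]\ge c(\varepsilon,L)>0 .
\]
By (F1), boundedness of $h_t$ forces $\delta_t\to0$. Hence $\nm{P_th_{t-1}}\to\ell$ on $\mathcal E$.

Consider the filtration $\mathcal G_{t-1}=\F_{t-1}\vee\sigma(\nm{\epsilon_t})$. Given $\mathcal G_{t-1}$, the vector $\epsilon_t$ is uniform on a sphere in $\U^{(j_t)}$, and only the last term of
\[
\nm{h_t}^2-\nm{h_{t-1}}^2=\nm{\epsilon_t}^2-\delta_t^2+2\langle P_th_{t-1},\epsilon_t\rangle
\]
is random. That term is symmetric. Some coordinate of any unit vector in $\U^{(j_t)}$ has size at least $p^{-1/2}$, so a given coordinate of a uniform one does with probability at least $1/p$. The left side therefore has size at least $2p^{-1/2}\nm{P_th_{t-1}}\nm{\epsilon_t}$ with conditional probability at least $1/(2p)$. Applying (F1) to $\min\{1,(\nm{h_t}^2-\nm{h_{t-1}}^2)^2\}$ gives $\sum_t\nm{\epsilon_t}^2<\infty$ on $\mathcal E$. This sum is the predictable quadratic variation of the local $\mathcal G$-martingale $\sum_t\epsilon_t$, which therefore converges almost surely on $\mathcal E$.

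\paragraph{Step 3: such a path is impossible.}
Fix a path in $\mathcal E$ with the properties of Step 2. It satisfies $\nm{h_t-h_{t-1}}\to0$. Among its limit points choose $h^*$ for which $J=\{j:h^*\in\U^{(j)}\}$ is minimal under inclusion. Let $\U_J=\bigcap_{j\in J}\U^{(j)}$, with orthogonal projection $P_J$. Choose $\varepsilon>0$ so that the closed ball $\mathcal B$ of radius $2\varepsilon$ about $h^*$ misses every $\U^{(j)}$ with $j\notin J$.

By minimality, every limit point in $\mathcal B$ lies in $\U_J$. So $\dist(h_t,\U_J)\to0$ along the times at which $h_t\in\mathcal B$. Since $\delta_t\to0$, for large $t$ the condition $h_{t-1}\in\mathcal B$ implies $j_t\in J$, and hence $P_J(h_t-h_{t-1})=P_J\epsilon_t$.

Take a large $t_0$ with $\nm{h_{t_0}-h^*}<\varepsilon/3$. Suppose there is a first $t_1>t_0$ with $\nm{h_{t_1}-h^*}>\varepsilon$. The steps are small, so $h_{t_1}\in\mathcal B$, and
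\[
\nm{h_{t_1}-h^*}\le\dist(h_{t_1},\U_J)+\nm{h_{t_0}-h^*}+\Big\lVert\sum_{t_0<t\le t_1}\epsilon_t\Big\rVert<\varepsilon
\]
if $t_0$ is large enough. This is a contradiction. Thus the path eventually stays in $\mathcal B$ and uses only indices in $J$. Every index is used infinitely often, so $J=\{1,\dots,K\}$ and $\U_J=\{0\}$. This contradicts $\nm{h^*}=\ell>0$.

\paragraph{Step 4: the limit and its law.}
Let $\nu\ge1$. We have shown that $h_t\to0$, which finishes the proof if $k=0$. For $k\ge1$ and $u\notin\V_\cap$, the density at $z\in\V_\cap$ of $P_\cap u+\nm{Qu}\xi$, with $\xi\sim\T_\nu(\V_\cap)$, is
\[
H(u,z)=c\,\nm{Qu}^\nu\,\nm{u-z}^{-\nu-k}.
\]
Let $\widehat P$ be the regression onto any $\V^{(j)}$. Apply Lemma~\ref{lem:inv} in the full space, where the exponent is $\nu-k$, with $F(v)=\nm{Qv}^\nu$. By \eqref{eq:mart}, which holds from every starting point outside $\V_\cap$, the left side is $\nm{Q\iota u}^\nu=\nm{Qu}^\nu\nm u^{-2\nu}$. The right side is
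\[
\nm u^{k-\nu}\ \E\big[\nm{Q\widehat Pu}^\nu\,\nm{\widehat Pu}^{-\nu-k}\big].
\]
Thus $\E H(\widehat Pu,0)=H(u,0)$. Since $\widehat P(u-z)=\widehat Pu-z$ for $z\in\V_\cap$, we get $\E H(\widehat Pu,z)=H(u,z)$ for every such $z$.

Let $\varphi$ be the characteristic function of $\xi$. Taking Fourier transforms in $z$ shows that
\[
e^{i\langle\zeta,P_\cap u_t\rangle}\,\varphi(\nm{h_t}\zeta)
\]
is a bounded martingale for each $\zeta\in\V_\cap$. Its second factor tends to one. By Fubini's theorem, almost surely $e^{i\langle\zeta,P_\cap u_t\rangle}$ converges for almost every $\zeta$. This forces $P_\cap u_t$ to converge: an unbounded subsequence would contradict the Riemann--Lebesgue lemma, and two distinct limit points would give different limits for almost every $\zeta$. Finally, bounded convergence yields
\[
\E e^{i\langle\zeta,u_\infty\rangle}=e^{i\langle\zeta,P_\cap u_0\rangle}\varphi(\nm{h_0}\zeta),
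\]
which is the claimed law. \qed

\subsection{Proof of Corollary~\ref{cor:case}}\label{pf:case}
Here $a_*\in\V_\cap$. By \eqref{eq:rep}, $\ER(u_1)=v_0\dcor+d_sv_1$ with $v_1=v_0(d_w-\dcor)/(N-d_s-1)$, which is \eqref{eq:oneround}. By \eqref{eq:er}, $\ER(u_t)\le\ER(u_\infty)+\E\nm{h_t}^2$. Since $d_s\le d_w$, Theorem~\ref{thm:risk} gives
\[
\ER(u_\infty)\le kv_0\Big(1+\frac{m_w}{\nu-2}\Big)=kv_0\,\frac{N-d_s-1}{N-\djoin-1}.
\]
With the notation of Section~\ref{pf:risk}, the operators $\Omega_t=\E[h_th_t^\top]$ on $\U_t$ satisfy $\Omega_0=v_0I$ and
\[
\Omega_t=C_t\Omega_{t-1}C_t^\top+\frac{\tr\big(\Omega_{t-1}(I-G_{t-1})\big)}{N-d_t-1}\,I .
\]
Let $R_t=(I-G_t)^{-1}$. Then $I\preceq R_t\preceq I/\sin^2\theta_1$ and $C_tR_{t-1}C_t^\top=R_t-I$. If $\Omega_{t-1}\preceq cR_{t-1}$, then, using $N-d_t-1-m_{t-1}=\nu-2$,
\[
\Omega_t\preceq c\Big(R_t-\frac{\nu-2}{N-d_t-1}I\Big)\preceq c\Big(1-\frac{\nu-2}{N}\sin^2\theta_1\Big)R_t .
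\]
Induction from $\Omega_0\preceq v_0R_0$, together with $\tr R_t\le d_w/\sin^2\theta_1$, proves the risk bound. For $N=2\djoin+2$, its first term is at most $2kv_0$ and the contraction factor is $1-\frac12\sin^2\theta_1$. The stated number of rounds makes the second term at most $kv_0$. \qed

\end{document}
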